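\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithmic}

\spnewtheorem{thm}{Theorem}{\bf }{\it }
\spnewtheorem{lem}[thm]{Lemma}{\bf }{\it }
\spnewtheorem{defn}[thm]{Definition}{\bf }{\rm }

\begin{document}

\title{A Randomised Subexponential Algorithm to Solve Weighted X3SAT
in Polynomial Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weighted X3SAT in Subexponential Time and Polynomial Space}
\institute{}
\maketitle

\begin{abstract}
An X3SAT formula consists of clauses with at most three literals, and a solution
must make exactly one literal of every clause true. In the variable-weighted
problem, each literal carries a rational weight written in binary, and a solution
of maximum weight is sought. Hoi, Jain and Stephan solve this problem for $n$
variables in polynomial space and time $O(1.1120^n)$. The recent subexponential
algorithms for satisfiability have been extended to binary weights, but to our
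knowledge not in polynomial space.

We give a randomised algorithm that uses polynomial space and time
$2^{O(n(\log\log n)^{4/3}/(\log n)^{1/6})}$, plus a polynomial in the input length.
It is a reduction to unweighted satisfiability, and the time bound relies on a
counting theorem from a recent preprint of Gaspers. The maximum-weight solutions
can also be listed with this delay and counted approximately. The same reduction
gives randomised subexponential algorithms in polynomial space for maximum-weight
independent set, for weighted exact cover by sets of bounded size, and for weighted
Max-Cut and the travelling salesperson problem on sparse graphs.
\end{abstract}

\section{Introduction}

The Exact Satisfiability problem, XSAT, asks for an assignment that makes exactly
one literal true in every clause of a given formula. Its restriction to clauses
with at most three literals is X3SAT. If every literal has a weight, then the
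weight of an assignment is the sum of the weights of its true literals, and one
asks for a solution of maximum weight. We allow arbitrary rational weights, written
in binary. Let $n$ be the number of variables.

For a long time, the fastest algorithms for these problems were branching
algorithms, which need only polynomial space. Dahll\"of, Jonsson and Beigel
\cite{DJB04} counted X3SAT solutions in time $O(1.1487^n)$, and Porschen and Plagge
\cite{PP10} solved the weighted problem in time $O(1.1193^n)$. Hoi, Jain and
Stephan \cite{HJS20} lowered both bounds to $O(1.1120^n)$. They treat two ranges of
weights separately. For polynomially bounded weights, they compute with generating
polynomials. Large weights would give these polynomials exponentially many terms,
so in order to stay in polynomial space they keep only the maximum weight and its
multiplicity.

In 2026, preprints of OpenAI \cite{Ope26} and Anthropic \cite{Cla26} gave
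$2^{o(n)}$-time algorithms for 3-SAT. Chen, Jiang and Zhu \cite{CJZ26} counted XSAT
solutions in subexponential time and polynomial space, and Gaspers \cite{Gas26}
extended the method to constraints with values in a commutative ring. This covers
the first range of weights. It does not cover the second: the method depends on
cancellation, so one cannot keep only the leading terms, and its running time grows
polynomially with the largest weight. Large weights were then handled in work on
the travelling salesperson problem \cite{TSP26a,TSP26b}. In particular,
\cite[Theorem~1.1]{TSP26a} optimises a linear function over the solutions of a
sparse constraint system in randomised subexponential time. That theorem bounds
only the time. As far as we know, all earlier time bounds for X3SAT with binary
weights in polynomial space are exponential.

In this paper, we obtain subexponential time and polynomial space together. Put
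\[
  \tau(n)=\frac{n(\log\log n)^{4/3}}{(\log n)^{1/6}} .
\]
Using the theorem of Gaspers, our randomised algorithm finds a maximum-weight
solution in polynomial space and time $2^{O(\tau(n))}$, plus a polynomial in the
input length (Theorem~\ref{th:main}). It works for every set of solutions that is
recognised by a circuit of linear size. The underlying reduction
(Theorem~\ref{th:reduction}) does not depend on any of the recent preprints.

Like \cite{TSP26a}, we truncate the weights and follow the set of nearly optimal
solutions as the precision increases. We cover this set by a table of $2^{o(n)}$
certificates, each of which is a sum of a few solutions. Such sums are useful
because $k$ vectors from $\{0,1\}^n$ have only $(k+1)^n$ possible sums, a fact that
was also exploited in \cite{NPSW21}. The difficulty is that there are polynomially
many precisions, and each table is computed from the previous one. Recomputing the
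tables by Savitch's method \cite{Sav70} would multiply the exponent by $\log n$,
which is more than the unweighted algorithms save.

Our main contribution is a way to skip almost all of the precisions. By passing
through them backwards, from fine to coarse, we divide them into at most $k$
intervals, each served by one table of size $2^{O(n\log k/k)}$. Here $k$ is a
parameter that does not depend on the weights. The $k$ tables have a description
of polynomial size, which we call a ladder, and recomputing them costs only a
factor $\log k$ in the exponent.

In two respects, our result falls short of the theorem in \cite{HJS20}. It is
randomised, and it gives the exact number of maximum-weight solutions in
subexponential time only when this number is subexponential. In general it gives
an approximation (Theorem~\ref{th:count}).

\section{Preliminaries}

This section contains the definitions and the known results that the algorithm
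uses. Logarithms are binary. Circuits have fan-in two, and their size is the number
of gates. We assume that $n$ is large, since small instances can be solved by
exhaustive search. For $X,Y\subseteq\mathbb Z^n$, we write
$X+Y=\{x+y:x\in X,\ y\in Y\}$. The sum of $j$ copies of $X$ is $jX$, and
$0X=\{0\}$.

Let $F\subseteq\{0,1\}^n$ be the set of solutions. Up to an additive constant, the
weight of $x\in F$ is $w\cdot x$, where each coordinate of $w$ is the weight of a
variable minus the weight of its negation. We fix an integer $k$ with
$2\le k\le\sqrt n$ and put
\[
  d=1+\lceil 4n\log k/k\rceil .
\]
Then $\sqrt n\le d=O(n)$. The algorithm learns about $F$ only by asking questions
of the following kind.

\begin{defn}
A {\em query of order $r$} is a circuit $C$ with $rn$ inputs. Its answer is ``yes''
if there are $x_1,\ldots,x_r\in F$ with $C(x_1,\ldots,x_r)=1$.
\end{defn}

\noindent
For example, if $F$ is the solution set of a formula, then a query asks whether $r$
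disjoint copies of the formula can be satisfied together with $C$. By fixing the
inputs one at a time, we can also find $x_1,\ldots,x_r$. This takes $rn$ further
queries, each with $O(rn)$ additional gates.

\begin{defn}
A {\em piece of order $r$} is a set
\[
  \{x_1+\cdots+x_j:\ x_1,\ldots,x_r\in F,\ C(x_1,\ldots,x_r)=1\},
\]
given by a number $j$ with $0\le j\le\min(r,k)$ and a circuit $C$ of size $O(rn)$.
\end{defn}

\noindent
For example, $\{0\}$ is a piece of order $0$ and $F$ is a piece of order $1$. The
sum of two pieces is a piece if their numbers $j$ add up to at most $k$, and the
orders add as well. Every piece below arises from a bounded number of
constructions, so the constant in $O(rn)$ is absolute.

\begin{defn}
Let $w\in\{0,\ldots,2^B-1\}^n$. For a {\em precision} $i\in\{0,\ldots,B\}$, let
$w^{(i)}=\lfloor w/2^{B-i}\rfloor$, rounded in each coordinate, and
\[
  m_i=\max_{x\in F}\,w^{(i)}\cdot x,\qquad
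  S_i=\{x\in F: w^{(i)}\cdot x\ge m_i-n\}.
\]
For $a\in\mathbb Z^n$ and $0\le j\le r$, let
\[
  P_i(a,j,r)=\{u\in jS_i:\ a-u\in(r-j)S_i\}.
\]
\end{defn}

\noindent
We have no small circuit for $S_i$, because the coordinates of $w^{(i)}$ may be
long. The next lemma shows that this obstacle disappears once the sum of the
solutions in a query is prescribed.

\begin{lem}\label{lem:pieces}
Let $F$ be nonempty.
\begin{enumerate}
\item[(a)] We have $F=S_0\supseteq S_1\supseteq\cdots\supseteq S_B$, and
$2m_i\le m_{i+1}\le 2m_i+n$ for $i<B$.
\item[(b)] If $r\le k^2$ and $j\le\min(r,k)$, then $P_i(a,j,r)$ is a piece of
order $r$.
\item[(c)] Let $i<B$, let $P\subseteq S_i$ be a piece with $j=1$, and let $z$ be an
integer. Then $\{x\in P: w^{(i+1)}\cdot x\ge z\}$ is a piece of the same order.
\end{enumerate}
Given $m_i$, the circuits in (b) and (c) can be built in polynomial time.
\end{lem}

\begin{proof}
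(a) We have $w^{(0)}=0$, and
$2w^{(i)}\cdot x\le w^{(i+1)}\cdot x\le 2w^{(i)}\cdot x+n$ for $x\in\{0,1\}^n$.
This gives $S_0=F$ and the bounds on $m_{i+1}$. If $x\in S_{i+1}$, then
$2w^{(i)}\cdot x+n\ge m_{i+1}-n\ge 2m_i-n$, so $x\in S_i$.

For the other parts, let $M\le n^3$ be a power of two. We claim that any integer
linear form in $x\in\{0,1\}^n$ can be evaluated modulo $M$ with $O(n)$ gates.
Reduce the coefficients modulo $M$ and write them in base
$2^{\lfloor(\log n)/2\rfloor}$, which takes a bounded number of digits. For each
digit position, divide the variables into at most $\sqrt n$ groups according to
their digit. Counting the ones in all groups takes $O(n)$ gates. Multiplying the
counts by their constants and adding them modulo $M$ takes $O(\sqrt n\log^2n)$
gates. This proves the claim.

(b) Call $m_i-w^{(i)}\cdot x$ the loss of $x$. Losses are nonnegative on $F$, and
$S_i$ consists of the solutions of loss at most $n$. If $x_1,\ldots,x_r\in F$ have
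sum $a$, then their losses add up to $\Delta=rm_i-w^{(i)}\cdot a$, which we compute
beforehand. If $\Delta>rn$, then $P_i(a,j,r)$ is empty. Otherwise every loss lies
in $\{0,\ldots,rn\}$, so it equals its residue modulo a power of two $M$ with
$rn<M\le n^3$. The circuit checks that $x_1+\cdots+x_r=a$ and that all $r$ residues
are at most $n$. It has $O(rn)$ gates, and among the tuples in $F^r$ it accepts
exactly those in $S_i^r$ with sum $a$.

(c) For $x\in S_i$, the number $2m_i+n-w^{(i+1)}\cdot x$ lies in $\{0,\ldots,3n\}$.
By the claim, it can be computed and compared with a constant using $O(n)$ gates.
\qed
\end{proof}

\noindent
We use the following three results.

\begin{thm}[see Gaspers {\cite[Theorem 27]{Gas26}}]\label{th:ring}
Let $L$ constraints be given, each a function of at most three Boolean variables
with values in a commutative ring. The sum over all assignments of the product of
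the constraints can be computed with $2^{O(L/\sqrt{\log L})}$ operations, in space
polynomial in $L$ and in the bit length of a ring element.
\end{thm}

\begin{thm}[see Frank and Tardos \cite{FT87}]\label{th:ft}
Given $w\in\mathbb Q^n$, one can compute in polynomial time a vector
$w'\in\mathbb Z^n$ with entries of $O(n^3)$ bits such that $w\cdot z$ and
$w'\cdot z$ have the same sign for all $z\in\{-1,0,1\}^n$.
\end{thm}

\begin{thm}[see Ishai, Kushilevitz, Ostrovsky and Sahai \cite{IKOS08}]
\label{th:hash}
Given $N$ and $\ell$, one can sample in polynomial time a circuit
$h:\{0,1\}^N\to\{0,1\}^\ell$ of size $O(N+\ell)$ such that the values $h(u)$ are
uniformly distributed and pairwise independent.
\end{thm}

\noindent
We call such an $h$ a {\em hash function with $\ell$ bits}. For $\ell=0$, the
equation $h(u)=0$ always holds. Let $X$ be a nonempty set of strings, let
$\alpha=|X|2^{-\ell}$, and let $Z$ be the number of $u\in X$ with $h(u)=0$. Then
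$Z$ has mean $\alpha$ and variance at most $\alpha$. The inequalities of Markov and
Cauchy--Schwarz give
\begin{equation}\label{eq:hit}
  \frac{\alpha}{1+\alpha}\le\Pr[Z>0]\le\alpha .
\end{equation}
A {\em search in $X$} takes a hash function $h$ and returns some $u\in X$ with
$h(u)=0$, if one exists. The next lemma is a simple form of the methods of
Stockmeyer \cite{Sto85} and of Jerrum, Valiant and Vazirani \cite{JVV86}.

\begin{lem}\label{lem:sample}
Let $X$ be a nonempty set of strings of length $N\le n^2$. Each of the following
tasks can be done with polynomially many searches in $X$, with failure probability
at most $2^{-n}$.
\begin{enumerate}
\item[(a)] Compute an integer $\ell(X)$ with $2|X|<2^{\ell(X)}<16|X|$.
\item[(b)] Given such an integer, draw an element of $X$ so that no element is
returned with probability more than $2/|X|$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $\ell=0,1,\ldots,N+3$, make $cn$ searches with independent hash functions
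of $\ell$ bits, where $c$ is a large constant. Return the first $\ell$ for which
fewer than a quarter of the searches succeed. By (\ref{eq:hit}), a search succeeds
with probability at least $1/3$ if $\alpha\ge1/2$, and at most $1/8$ if
$\alpha\le1/8$. By Chernoff's bound, the value returned satisfies
$1/16<\alpha<1/2$, except with probability $2^{-n}$.

(b) Search up to $17n$ times with independent hash functions of $\ell(X)$ bits, and
return the first element found. One search succeeds with probability at least
$\alpha/(1+\alpha)>1/17$, and it returns a given element with probability at most
$\alpha/|X|$. Hence that element is the result with probability at most
$(1+\alpha)/|X|$. \qed
\end{proof}

\begin{defn}
A {\em stream} for $X\subseteq\{0,\ldots,k\}^n$ is a procedure that outputs, one
after another, pieces of order at most $k^2$ whose union is $X$. It must use
polynomial space and $2^{O(d\log k)}$ steps, where a query of order at most $k^2$
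and size $O(k^2n)$ counts as one step.
\end{defn}

\noindent
We encode the vectors in $\{0,\ldots,k\}^n$ by $n\lceil\log(k+1)\rceil$ bits. A
stream for $X$ lets us search in $X$ within the same bounds. For each piece, we
attach $O(kn)$ gates that compute the encoding of $u=x_1+\cdots+x_j$ and test
$h(u)=0$, and we ask the resulting query.

\section{Algorithm}

The algorithm computes $m_0,m_1,\ldots,m_B$ in this order. Besides these numbers,
it carries from one round to the next only the following data structure.

\begin{defn}\label{def:ladder}
A {\em rung} consists of an interval $[p,q]$ of precisions, an integer $j$ with
$0\le j<k$, a vector $a\in\{0,\ldots,k^2\}^n$, a list $H$ of $2n$ hash functions
with $O(n\log k)$ bits, and a hash function $g$ with $7d$ bits. It defines the sets
\[
  A=P_q(a,j,kj),\qquad
  V=\{v\in A+S_p:\ h(v)=0\text{ for some }h\in H\}.
\]
The rung is {\em valid} if
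\begin{enumerate}
\item[(L1)] for every $x\in S_p$, there is a $u\in A$ with $x+u\in V$, and
\item[(L2)] $g$ is injective on $V$.
\end{enumerate}
A {\em ladder of height $t$} is a list of at most $k$ valid rungs whose intervals
partition $\{0,\ldots,t\}$.
\end{defn}

\noindent
The set $V$ is the table of certificates from the introduction. It is never stored.
We call $g(v)$ the {\em name} of $v$, and we recover $v$ from its name whenever we
need it.

Number the rungs $\lambda=1,\ldots,\Lambda$ so that $p_1=0$,
$p_{\lambda+1}=q_\lambda+1$ and $q_\Lambda=t$. We regard the sets $V_\lambda$ as
the layers of a directed graph and add a first layer $V_0=\{*\}$. Put $E(*)=F$,
and for $v\in V_\lambda$ with $1\le\lambda<\Lambda$ put
\[
  E(v)=P_{q_\lambda}(v,1,j_\lambda+1)\cap S_{q_\lambda+1}.
\]
By Lemma~\ref{lem:pieces}(b,c), this is a piece of order at most $k$. There is an
arc from $v\in V_\lambda$ to $u\in V_{\lambda+1}$ if $u\in A_{\lambda+1}+E(v)$. The
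following function runs Savitch's recursion on this graph, with a loop over names
in place of a loop over vertices.

\medskip\noindent
\textbf{Function:} $\mathit{Reach}(v,\lambda,\mu,\nu)$\\
Input: layers $\lambda<\mu$, a vertex $v\in V_\lambda$ and a name $\nu$\\
Output: the vertex of $V_\mu$ named $\nu$, if it exists and can be reached from $v$
\begin{itemize}
\item Suppose $\mu=\lambda+1$. For each $h\in H_\mu$, use queries to look in the
piece $A_\mu+E(v)$ for a vector $u$ with $h(u)=0$ and $g_\mu(u)=\nu$. Return the
first vector found, and fail if there is none.
\item Otherwise let $\kappa=\lfloor(\lambda+\mu)/2\rfloor$. For each
$\nu'\in\{0,1\}^{7d}$, call $\mathit{Reach}(v,\lambda,\kappa,\nu')$. If this
returns $z$ and $\mathit{Reach}(z,\kappa,\mu,\nu)$ returns $u$, then return $u$.
Fail if this happens for no $\nu'$.
\end{itemize}

\noindent
\textbf{Algorithm:} $\mathit{MaxWeight}(F,w,k)$\\
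Input: query access to $F$, a vector $w\in\mathbb Q^n$ and the parameter $k$\\
Output: an element of $F$ of maximum weight
\begin{algorithmic}[1]
\STATE If $F$ is empty, report this. Otherwise apply Theorem~\ref{th:ft} and
complement the variables of negative weight, so that $w\in\{0,\ldots,2^B-1\}^n$
with $1\le B=O(n^3)$. Let $m_0=0$.
\STATE For $t=0,1,\ldots,B-1$, carry out Lines 3 to 7.
\STATE Let $j=0$, $a=0$ and $A=\{0\}$, and compute $\ell(A)$.
\STATE For $i=t,t-1,\ldots,0$, do the following. Compute $\ell(A+S_i)$. As long as
$\ell(A+S_i)\ge\ell(A)+2d+3$, make a {\em growth step}: draw $k$ independent
elements of $A+S_i$, let $a$ be their sum, increase $j$ by one, let
$A=P_i(a,j,kj)$, and recompute $\ell(A)$ and $\ell(A+S_i)$. When the inequality no
longer holds, assign the current $A$ to the precision $i$.
\STATE For each value of $j$ whose set $A$ was assigned to some precision, form a
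rung from $j$, the corresponding $a$, and the interval of precisions to which this
$A$ was assigned. Choose its $2n$ functions in $H$ with $\max(0,\ell(A)-4)$ bits
and its function $g$ with $7d$ bits, all independently.
\STATE Erase the rungs of the previous round and keep the new ones.
\STATE Find the largest $z\in\{2m_t,\ldots,2m_t+n\}$ such that some $x\in S_t$ has
$w^{(t+1)}\cdot x\ge z$, and find such an $x$. Let $m_{t+1}=z$.
\STATE Undo the complementation in the last $x$ and return it.
\end{algorithmic}

\medskip\noindent
Line 1 does not change the set of optimal solutions, and complementing variables
only adds negation gates to the queries. Lines 3 and 4 use Lemma~\ref{lem:sample}
for the estimates and the random draws. The searches that this requires are made
with the ladder of the previous round. The new rungs are defined by their own data
and by $m_0,\ldots,m_t$, so the old ladder is not needed after Line 5. Line 7 uses
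the new ladder.

The direction of the loop in Line 4 is essential. A set $A\subseteq jS_q$ that was
made at precision $q$ also lies in $jS_i$ for every $i\le q$. We can therefore keep
enlarging one set while $i$ decreases, and the number of growth steps will be
bounded over all precisions together.

The algorithm stops with an error if an estimate or a draw returns nothing, if $j$
is about to reach $k$, or if Line 7 finds no $x$. With this convention, all loops
are bounded for every outcome of the random choices.

\section{Analysis of the Algorithm}

We first show that a ladder provides streams. We then show that Lines 4 and 5 turn
these streams into the next ladder.

\subsection{The function Reach}

\begin{lem}\label{lem:stream}
Given $m_0,\ldots,m_t$ and a ladder of height $t$, there is a stream for each $S_i$
with $i\le t$. If $m_{t+1}$ is also given, there is a stream for $S_{t+1}$. All
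pieces in these streams have order at most $k$.
\end{lem}

\begin{proof}
Let $p_\lambda\le i\le q_\lambda$ and $x\in S_i$. Then $x\in S_{p_\lambda}$, so
(L1) gives a vector $u\in A_\lambda$ with $v=x+u\in V_\lambda$. Since
$A_\lambda\subseteq j_\lambda S_{q_\lambda}\subseteq j_\lambda S_i$, we have
$x\in P_i(v,1,j_\lambda+1)$. Conversely, every such piece lies in $S_i$. Hence
\begin{equation}\label{eq:cover}
  S_i=\bigcup_{v\in V_\lambda}P_i(v,1,j_\lambda+1)
  \qquad\text{for }p_\lambda\le i\le q_\lambda .
\end{equation}
Take $i=q_\lambda$ with $\lambda<\Lambda$. It follows that the sets $E(v)$ with
$v\in V_\lambda$ have union $S_{p_{\lambda+1}}$, and this also holds for
$\lambda=0$. As $V_{\lambda+1}\subseteq A_{\lambda+1}+S_{p_{\lambda+1}}$, every
vertex of $V_{\lambda+1}$ has an incoming arc. So every vertex can be reached
from $*$.

Next, $\mathit{Reach}$ is correct, by induction on $\mu-\lambda$. If
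$\mu=\lambda+1$, then the vectors of $A_\mu+E(v)$ on which some $h\in H_\mu$
vanishes are exactly the out-neighbours of $v$. By (L2), at most one of them has
the name $\nu$. If $\mu>\lambda+1$, then a path from $v$ to $V_\mu$ meets
$V_\kappa$ in some vertex $z$. By (L2) and induction, the first recursive call
returns $z$ when $\nu'=g_\kappa(z)$, and the second call then returns the end of
the path. Conversely, every vertex that is returned is reachable from $v$.

A call with $\mu=\lambda+1$ asks polynomially many queries. They have order at most
$k(k-1)+k=k^2$ and size $O(k^2n)$. Every other call makes at most $2^{7d+1}$
recursive calls, and the depth of the recursion is at most $\lceil\log k\rceil$.
Since $d\ge\sqrt n$, the number of steps is $2^{O(d\log k)}$. Each level of the
recursion stores a bounded number of vertices and names.

To obtain a stream for $S_i$, we call $\mathit{Reach}(*,0,\lambda,\nu)$ for every
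name $\nu$, where $\lambda$ is the rung whose interval contains $i$. This produces
all of $V_\lambda$, and we output the pieces in (\ref{eq:cover}). For $S_{t+1}$, we
apply Lemma~\ref{lem:pieces}(c) with $z=m_{t+1}-n$ to the pieces of $S_t$. \qed
\end{proof}

\subsection{Line 4 of the algorithm}

Assume that round $t$ starts with the correct values $m_0,\ldots,m_t$ and, if
$t>0$, with a ladder of height $t-1$. We then have streams for $S_0,\ldots,S_t$, by
Lemma~\ref{lem:stream} or because $S_0=F$. As long as $j<k$, the set $A$ is a piece
of order at most $k(k-1)$. Adding it to the pieces of $S_i$ gives a stream for
$A+S_i$. Hence all searches in Lines 3 and 4 can be carried out.

\begin{lem}\label{lem:grow}
Except with probability $n^{O(1)}2^{-n}$, all estimates in Lines 3 and 4 are
correct, and Line 4 finishes after fewer than $k$ growth steps in total. In this
case, the set $A$ assigned to a precision $i$ satisfies
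\begin{equation}\label{eq:small}
  |A+S_i|<2^{\ell(A)+2d+1}.
\end{equation}
\end{lem}

\begin{proof}
There are polynomially many estimates and draws, and each fails with probability
at most $2^{-n}$. Consider a growth step before which nothing has failed, and put
$X=A+S_i\subseteq(j+1)S_i$. The test in Line 4 gives
\begin{equation}\label{eq:large}
  |X|>2^{\ell(X)-4}\ge2^{\ell(A)+2d-1}>2^{2d}|A| .
\end{equation}

For $a\in\{0,\ldots,k^2\}^n$, let $A_a=P_i(a,j+1,k(j+1))$. This is the new set if
the $k$ draws have sum $a$. Every entry of a tuple in $X^k$ with sum $a$ lies in
$A_a$, so there are at most $|A_a|^k$ such tuples. Call $a$ bad if
$|A_a|<2^{-d}|X|$. Each tuple is drawn with probability at most $(2/|X|)^k$. The
probability of a bad sum is therefore at most
\[
  (k^2+1)^n\,(2^{-d}|X|)^k\,(2/|X|)^k
  \le k^{3n}\,2^{-k(d-1)}\le k^{-n}\le2^{-n}.
\]

If the sum is not bad, then $|A_a|>2^d|A|$ by (\ref{eq:large}). So $|A|\ge2^{jd}$
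after $j$ growth steps. If the test succeeded with $j=k-1$, then (\ref{eq:large})
would give $|X|>2^{(k+1)d}>(k+1)^n$. This is impossible, since
$X\subseteq\{0,\ldots,k\}^n$.

Finally, when $A$ is assigned to $i$, we have $\ell(A+S_i)\le\ell(A)+2d+2$.
Together with $2|A+S_i|<2^{\ell(A+S_i)}$, this gives (\ref{eq:small}). \qed
\end{proof}

\subsection{Line 5 of the algorithm}

\begin{lem}\label{lem:rungs}
Suppose that the conclusions of Lemma~\ref{lem:grow} hold. Then Line 5 produces a
ladder of height $t$, except with probability $n^{O(1)}2^{-\sqrt n}$.
\end{lem}

\begin{proof}
There are at most $k$ values of $j$, and their intervals partition
$\{0,\ldots,t\}$. If a set $A$ is assigned to a nonempty interval $[p,q]$, then
either it was made at precision $q$, or it is the initial set $\{0\}$. In both
cases $A=P_q(a,j,kj)$, as Definition~\ref{def:ladder} requires. It remains to check
that this rung is valid.

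The functions in $H$ have $b=\max(0,\ell(A)-4)$ bits, and $2^b\le|A|$. Fix
$x\in S_p$. By (\ref{eq:hit}), each $h\in H$ has a zero in $x+A$ with probability
at least $1/2$. There are $2n$ independent functions and at most $2^n$ choices of
$x$. So (L1) fails with probability at most $2^{-n}$.

By (\ref{eq:small}) with $i=p$, the expected size of $V$ is at most
$2n\,|A+S_p|\,2^{-b}\le64n\,2^{2d}$. Hence $|V|\le2^{3d}$, except with probability
$64n\,2^{-d}$. In that case $g$, which is independent of $V$, gives two elements of
$V$ the same name with probability at most $2^{6d}2^{-7d}$. So (L2) fails with
probability at most $(64n+1)2^{-d}$. Summing over the rungs and using
$d\ge\sqrt n$ completes the proof. \qed
\end{proof}

\subsection{The whole algorithm}

\begin{thm}\label{th:reduction}
Let $F\subseteq\{0,1\}^n$ be nonempty, $w\in\mathbb Q^n$ and $2\le k\le\sqrt n$.
With probability $1-2^{-\Omega(\sqrt n)}$, the algorithm $\mathit{MaxWeight}$
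returns an element of $F$ of maximum weight. It never returns a vector outside $F$.
After polynomial preprocessing, it uses polynomial space and $2^{O(n\log^2k/k)}$
steps, where a query counts as one step. Every query has order at most $k^2$ and
size $O(k^2n)$.
\end{thm}

\begin{proof}
Suppose that round $t$ starts with correct data. By Lemmas~\ref{lem:grow}
and~\ref{lem:rungs}, it builds a ladder of height $t$, except with probability
$n^{O(1)}2^{-\sqrt n}$. Line 7 is then carried out with the stream for $S_t$ and
Lemma~\ref{lem:pieces}(c). Every maximiser of $w^{(t+1)}$ lies in
$S_{t+1}\subseteq S_t$. So by Lemma~\ref{lem:pieces}(a), Line 7 finds $m_{t+1}$ and
a maximiser. There are $O(n^3)$ rounds, and $w^{(B)}=w$. This proves correctness.
The output is always a witness of a query, so it lies in $F$.

The algorithm runs polynomially many streams, one at a time, and each takes
$2^{O(d\log k)}=2^{O(n\log^2k/k)}$ steps. It stores the numbers $m_i$, at most two
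ladders, and the work space of one stream. A ladder consists of at most $k$ vectors
and intervals and $k(2n+1)$ hash functions, so the space is polynomial. \qed
\end{proof}

\noindent
We now answer the queries with Theorem~\ref{th:ring}.

\begin{thm}\label{th:main}
There is a randomised algorithm that, given an X3SAT formula with $n$ variables and
rational weights on the literals, finds a maximum-weight solution with probability
at least $2/3$, or reports that there is no solution. It uses polynomial space and
time $2^{O(\tau(n))}$, plus a polynomial in the input length. The same holds for
every set $F\subseteq\{0,1\}^n$ that is given by a circuit of size $O(n)$.
\end{thm}

\begin{proof}
After writing $\bar x=1-x$, every clause becomes an affine equation over
$\mathbb Q$. As in \cite{JP19}, we keep only a basis of these equations. This
leaves at most $n+1$ clauses with the same solutions, so it suffices to prove the
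last sentence.

A query is then a satisfiability question for a circuit of size $L=O(k^2n)$. Give
each gate a variable and a constraint, and require the output to be $1$.
Theorem~\ref{th:ring}, over the integers modulo $2^{k^2n+1}$, counts the accepted
inputs exactly. It takes polynomial space and time $2^{O(k^2n/\sqrt{\log n})}$. By
Theorem~\ref{th:reduction}, the total time after preprocessing is
\[
  2^{O(n\log^2k/k\;+\;k^2n/\sqrt{\log n})}.
\]
For $k=\lceil(\log n)^{1/6}(\log\log n)^{2/3}\rceil$, both terms in the exponent
are $O(\tau(n))$. \qed
\end{proof}

\noindent
Since every output is a solution, we may run the algorithm $O(n)$ times and keep
the best result. This lowers the error probability to $2^{-cn}$ for any constant
$c$. We do so below whenever the algorithm is called many times.

\section{Counting and Other Weighted Problems}

In this section, all algorithms are randomised, use polynomial space and are
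correct with probability at least $2/3$. The weights are rational and written in
binary. The time bounds use Theorem~\ref{th:ring}, and they omit a factor
polynomial in the input length.

\begin{thm}\label{th:count}
The maximum-weight solutions of an X3SAT formula can be listed with delay
$2^{O(\tau(n))}$. For $0<\varepsilon<1$, their number can be approximated within a
factor $1\pm\varepsilon$ in time $2^{O(\tau(n))}/\varepsilon^2$.
\end{thm}

\begin{proof}
Let $X$ be the set of maximum-weight solutions, and assume that it is nonempty. Let
$D$ be a circuit of size $O(n)$. Apply Theorem~\ref{th:main} to the solutions that
$D$ accepts, and compare the result with the overall maximum. This finds an element
of $X$ accepted by $D$, if there is one. Letting $D$ fix a prefix of the variables,
we can list $X$ by depth-first search with $O(n)$ calls between two outputs.
Letting $D$ also test $h(x)=0$, we can search in $X$ and list the zeros of $h$
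in $X$.

To count, compute $\ell(X)$ by Lemma~\ref{lem:sample} and choose a hash function
$h$ with $b=\max(0,\ell(X)-\lceil2\log(1/\varepsilon)\rceil-8)$ bits. Count the
zeros of $h$ in $X$, stopping at $\lceil512/\varepsilon^2\rceil$, and multiply the
result by $2^b$. The expected number of zeros is $\alpha\le256/\varepsilon^2$. If
$b=0$, the answer is exact. Otherwise $\alpha\ge16/\varepsilon^2$, and by
Chebyshev's inequality the relative error exceeds $\varepsilon$ with probability at
most $1/16$. \qed
\end{proof}

\noindent
Theorem~\ref{th:reduction} makes no assumption on $F$, so it applies to other
problems as well. We begin with problems that have one weight for each edge or
clause. The bound below is subexponential in the number of vertices for graphs of
bounded average degree.

\begin{thm}\label{th:sparse}
Weighted Max-Cut and the travelling salesperson problem, directed or undirected, on
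graphs with $m$ edges can be solved in time $2^{O(\tau(m))}$. For fixed $c$, the
same holds for weighted Max-$c$-SAT with $m$ clauses.
\end{thm}

\begin{proof}
For Max-Cut and Max-$c$-SAT, delete isolated vertices and unused variables. Add a
variable for each edge or clause, which carries its weight and records whether it
is cut or satisfied. A circuit of size $O(m)$ checks these variables, so
Theorem~\ref{th:main} applies.

For the travelling salesperson problem, we may assume that there are at most $m$
vertices. Let $F\subseteq\{0,1\}^m$ be the set of Hamiltonian cycles and negate the
weights. We answer a query $C$ of order $r$ by the Cut\&Count method of Cygan et
al.\ \cite{CNP11}. For each $x_l$, require that it is a cover of the vertices by
disjoint cycles. Also give each vertex a colour variable, require a fixed vertex to
have colour $0$, and require the ends of each edge of $x_l$ to have equal colours.
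A cover with $e$ cycles has $2^{e-1}$ such colourings, and this number is odd
exactly when $e=1$. Finally, require $C(x_1,\ldots,x_r)=1$, and let each of the
$rm$ edge variables contribute its own indeterminate as a factor when it is true.

With variables for the gates, these are $O(k^2m)$ constraints of arity at most
three. In characteristic two, their sum of products has one multilinear monomial
for each tuple in $F^r$ that $C$ accepts, and these monomials are distinct. We use
Theorem~\ref{th:ring} to evaluate this polynomial at a random point of the field
with $2^{2m}$ elements. A nonzero polynomial vanishes there with probability at
most $rm\,2^{-2m}$. With $k$ as in Theorem~\ref{th:main}, there are
$2^{O(\tau(m))}$ queries, so all answers are correct with probability $1-o(1)$. The
time is calculated as before. \qed
\end{proof}

\noindent
The remaining problems are not sparse, but they can be split into few sparse
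instances in polynomial space. Part (b) uses a container argument with heavy
elements, of the kind developed in \cite{ALSX26,KKN26,Gas26}.

\begin{thm}\label{th:dense}
Fix $c\ge1$ and $\varepsilon>0$. The following can be found in time
$O(2^{\varepsilon n})$:
\begin{enumerate}
\item[(a)] a maximum-weight solution of an XSAT formula or a $c$-CNF formula with
$n$ variables and weights on the literals, and in particular a maximum-weight
independent set of a graph with $n$ vertices;
\item[(b)] a maximum-weight exact cover of a universe with $n$ elements by sets
from a given weighted family of sets of size at most $c$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) For XSAT, let $s=\lceil2/\varepsilon\rceil$. Suppose that a clause contains
literals of $2s$ different unassigned variables, and split these literals into two
groups of size $s$. In every solution one group is entirely false, so we branch on
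which one. The search tree has at most $2^{n/s}$ leaves. At a leaf, every clause
involves fewer than $2s$ unassigned variables, and a basis of the equations gives a
circuit of size $O(n)$. For $c$-CNF formulas, the branching algorithm of the
sparsification lemma \cite{IPZ01} produces, in polynomial space, at most
$2^{\varepsilon n/2}$ formulas with $O(n)$ clauses whose solution sets have union
$F$. In both cases we apply Theorem~\ref{th:main} to every instance and keep the
best result.

(b) We may assume that the sets are nonempty and distinct. We may also assume that
different subfamilies have different weights: if there are $e$ sets, clear the
denominators, multiply the weights by $2^e$, and add $2^{i-1}$ to the weight of the
$i$th set. For a subset $U$ of the universe, let $M(U)$ be the best exact cover of
$U$, if there is one. It can be computed in polynomial space and time
$2^{O(|U|)}$ by divide and conquer, as in \cite{GS87}. Indeed, if $|U|>3c$, then
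some subfamily of $M(U)$ covers between one third and two thirds of $U$, and we try
all possibilities for the covered subset.

Let $\delta>0$ be a small constant, $J=\lceil\delta n\rceil$ and
$K=\lceil(3/\delta)^c\rceil$. Let $\mathcal M$ consist of all $M(U)$ with
$|U|\le cJ$. There are at most $(3n/(cJ))^{cJ}\le K^J$ such sets $U$. For a family
$Y$ of sets, let $f(Y)$ be the number of members of $\mathcal M$ that contain $Y$.
Call a set $T\notin Y$ {\em heavy for $Y$} if $f(Y\cup\{T\})\ge f(Y)/(2K)$. Every
member of $\mathcal M$ has at most $cJ$ sets. So if $f(Y)\ge1$, then at most $2KcJ$
sets are heavy for $Y$.

Let $Y^*$ be the optimal cover of the universe. Every subfamily of $Y^*$ is the
best cover of its own union, so it lies in $\mathcal M$ if it has at most $J$ sets.
Start with $Y=\emptyset$, and keep adding a set of $Y^*\setminus Y$ that is not
heavy for $Y$, as long as there is one. If $|Y|$ reached $J$, we would have
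$1\le f(Y)\le K^J(2K)^{-J}$, which is false. So the process stops at some
$Y\in\mathcal M$, and every set of $Y^*\setminus Y$ is heavy for $Y$.

The algorithm runs through all $Y\in\mathcal M$. For each of them, it finds the
heavy sets by running through $\mathcal M$ again. The heavy sets and the sets in
$Y$ number $O(n)$, and a circuit of size $O(n)$ recognises the exact covers formed
from them. We apply Theorem~\ref{th:main} to this circuit and keep the best result.
The total time is $2^{O(c\delta\log(1/\delta)n)+o(n)}$, which is
$O(2^{\varepsilon n})$ if $\delta$ is small enough. \qed
\end{proof}

\section{Conclusions}

We have reduced the optimisation of a linear function over a set of Boolean vectors
to unweighted satisfiability, in randomised subexponential time and polynomial
space. Together with Theorem~\ref{th:ring}, this solves X3SAT with arbitrary binary
weights in time $2^{O(\tau(n))}$ and polynomial space. The space bound comes from
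the ladder, which needs at most $k$ rungs however long the weights are.

Any further progress on the unweighted problem carries over. For example, suppose
that the satisfiability of circuits of size $L$ could be decided in polynomial
space and time $2^{O(L^{1-\gamma})}$ for some $0<\gamma<1$. Then
Theorem~\ref{th:reduction} with $k=\lceil n^{\gamma/3}\rceil$ would solve weighted
X3SAT in polynomial space and time $2^{O(n^{1-\gamma/3}\log^2n)}$.

Several questions about polynomial space are left open here. We do not know whether
the algorithm can be made deterministic, or whether the maximum-weight solutions
can always be counted exactly in subexponential time and polynomial space. Our
exponent $\tau(n)$ is also larger than the exponent $n/\sqrt{\log n}$ of the
unweighted problem. Finally, Theorem~\ref{th:sparse} gives no improvement for the
travelling salesperson problem on dense graphs.

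\end{document}
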